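# Short Proofs of the LP Pivoting Bounds for Ranking and Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ailon, Charikar and Newman [ACN, ACN2] showed that the better of LP pivoting and a random input solution is an expected $4/3$ approximation, both for rank aggregation and for consensus clustering. Their analysis rests on two polynomial inequalities in six variables, which they establish by separate case analyses of critical points. We derive both inequalities from one identity in two variables, obtained by completing a square. For weighted feedback arc set in tournaments and weighted correlation clustering with probability constraints, the same identity gives their factor $2$ when the weights obey the triangle inequality. One more identity gives their factor $5/2$ when the triangle inequality is dropped. The proofs are self-contained and use no calculus or computer calculation.

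## 0 Introduction

We give new proofs of the six theorems of [ACN2], with the same algorithms, hypotheses and constants. We first recall the problems and algorithms of [ACN], in a notation that covers ranking and clustering together.

**Problems.** Let $V$ be a finite set. Encode a ranking of $V$ by bits $z_{ij}$, for $i\ne j$, with $z_{ij}=1$ when $i$ precedes $j$. Encode a clustering by bits with $z_{ij}=1$ when $i$ and $j$ lie in different clusters. An *array* is a family of numbers $x_{ij}\in[0,1]$ with the same symmetry: $x_{ji}=1-x_{ij}$ for ranking and $x_{ji}=x_{ij}$ for clustering. It obeys the *triangle inequality* if $x_{ik}\le x_{ij}+x_{jk}$ for all distinct $i,j,k$. Rankings and clusterings obey it.

An instance is an array $w$ of weights. Put

$$d(s,t)=s(1-t)+(1-s)t,\qquad \mathrm{cost}(x)=\sum_{\{i,j\}}d(x_{ij},w_{ij}).$$

The sum over unordered pairs is well defined because $d(1-s,1-t)=d(s,t)$. Minimizing the cost over rankings is weighted FAS-TOURNAMENT, and minimizing it over clusterings is weighted CORRELATION-CLUSTERING. The two ways of deciding a pair have costs $w_{ij}$ and $1-w_{ij}$, so the *probability constraints* (that these costs sum to $1$) are built into the notation.

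In RANK-AGGREGATION and CONSENSUS-CLUSTERING, $w$ is the average of a list of input rankings or clusterings, and so obeys the triangle inequality. The cost of a solution is then its average number of pairwise disagreements with the inputs.

**Algorithms.** PICK-A-PERM and PICK-A-CLUSTER return a uniformly random input. The two pivoting algorithms start from an array $x$ of minimum cost subject to the triangle inequality. This is a linear program, and its value $\mathrm{LP}=\mathrm{cost}(x)$ is at most the optimum. A call on a nonempty set $U$, initially $V$, chooses a uniformly random pivot $k\in U$. It draws independent bits $z_{kj}$ with means $x_{kj}$, for $j\in U\setminus\{k\}$.

- FASLP-PIVOT places $j$ after $k$ if $z_{kj}=1$ and before $k$ otherwise, and recurses on each side.
- CCLP-PIVOT makes a cluster of $k$ and all $j$ with $z_{kj}=0$, and recurses on the remaining vertices.

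The theorems are numbered as in [ACN2].

**Theorem 1** *For* RANK-AGGREGATION, *the cheaper of the outputs of* FASLP-PIVOT *and* PICK-A-PERM *has expected cost at most* $\frac43\mathrm{LP}$.

**Theorem 2** *For weighted* FAS-TOURNAMENT *under probability constraints,* FASLP-PIVOT *has expected cost at most* $\frac52\mathrm{LP}$.

**Theorem 3** *If the weights in Theorem 2 also obey the triangle inequality, the expected cost is at most* $2\,\mathrm{LP}$.

**Theorem 4** *For* CONSENSUS-CLUSTERING, *the cheaper of the outputs of* CCLP-PIVOT *and* PICK-A-CLUSTER *has expected cost at most* $\frac43\mathrm{LP}$.

**Theorem 5** *For weighted* CORRELATION-CLUSTERING *under probability constraints,* CCLP-PIVOT *has expected cost at most* $\frac52\mathrm{LP}$.

**Theorem 6** *If the weights in Theorem 5 also obey the triangle inequality, the expected cost is at most* $2\,\mathrm{LP}$.

The reduction of these theorems to inequalities on triples of vertices is due to [ACN]. We prove it as Lemma 2, one call at a time, in the manner of Chawla, Makarychev, Schramm and Yaroslavtsev [CMSY, Section 2.1]. In [ACN2], each inequality is proved by searching for the maximum of a polynomial over the faces of a polytope. For Theorem 4 this requires nested cases and sign counts for polynomials of degree up to six, with several verifications omitted.

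Our contribution is to remove that search. We split each polynomial into one summand for each pattern of bits that cannot occur on a triple. After complementing variables, all the summands have the same form, for both problems. For the factors $4/3$ and $2$, each summand has the right sign on its own, by identity (4) below.

Later work has derandomized the algorithms [vZW] and obtained better ratios with different algorithms. These include an approximation scheme for the ranking problems [KS], ratios $2.06$ and $1.5$ in the settings of Theorems 5 and 6 [CMSY], and ratio $1.21+\varepsilon$ for consensus clustering [ACCDN]. We use none of these results.

## 1 Proof of Theorems 1 and 4

Fix three vertices and name them $1,2,3$. Index each pair by the opposite vertex, so that $(x_1,x_2,x_3)=(x_{23},x_{31},x_{12})$, and likewise for $w$ and $z$. The values of $(z_1,z_2,z_3)$ that no solution can take are the *forbidden patterns*

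$$B=\{000,\,111\}\ \text{ for ranking},\qquad B=\{100,\,010,\,001\}\ \text{ for clustering}.$$

For $\sigma\in B$ define, suppressing the dependence on $\sigma$,

$$(u_i,v_i)=\begin{cases}(x_i,\;w_i)&\text{if }\sigma_i=1,\\ (1-x_i,\;1-w_i)&\text{if }\sigma_i=0.\end{cases}$$

On the triple, the triangle inequalities for $x$ and for $w$ say exactly that

$$u_1+u_2+u_3\le2\quad\text{and}\quad v_1+v_2+v_3\le2\qquad\text{for every }\sigma\in B. \tag{1}$$

Indeed, the two ranking patterns give $1\le x_1+x_2+x_3\le2$. The clustering pattern $001$ gives $x_3\le x_1+x_2$, and the other two give its permutations.

Say that a call *settles* a pair of its vertices if it does not pass both of them to the same recursive call. Every pair is settled by exactly one call, which fixes its bit.

Let $\{i,j,k\}=\{1,2,3\}$, and suppose that a call containing the triple has pivot $i$. Its draws determine $z_j$ and $z_k$. In both algorithms, the pair opposite $i$ is settled exactly when $(z_j,z_k)=(\sigma_j,\sigma_k)$ for some $\sigma\in B$. For ranking, this means that the two vertices fall on opposite sides of the pivot. For clustering, it means that at least one of them joins the pivot.

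The event for $\sigma$ has probability $u_ju_k$. These events are disjoint, since two forbidden patterns differ in at least two places. On the event for $\sigma$, the third bit is forced to be $1-\sigma_i$, at cost $d(1-\sigma_i,w_i)=v_i$. Also $d(w_i,w_i)=d(v_i,v_i)$ and $d(x_i,w_i)=d(u_i,v_i)$.

Now count the pair opposite the pivot only when it is settled, and sum over the three pivots. Its expected contributions to $\mathrm{cost}(z)$, $\mathrm{cost}(w)$ and $\mathrm{cost}(x)$ add up, respectively, to

$$\begin{aligned}
piv&=\sum_{\sigma\in B}\sum_{i=1}^3u_ju_k\,v_i,\\
pap&=\sum_{\sigma\in B}\sum_{i=1}^3u_ju_k\,d(v_i,v_i),\\
opt&=\sum_{\sigma\in B}\sum_{i=1}^3u_ju_k\,d(u_i,v_i).
\end{aligned}\tag{2}$$

These are the polynomials of the same names in equations (1) and (11) of [ACN2].

**Lemma 1** *If $x,w\in[0,1]^3$ satisfy* (1), *then $piv+\frac12\,pap\le2\,opt$.*

*Proof.* For all real $u,v$,

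$$2d(u,v)-v-\tfrac12d(v,v)\;=\;2u-4uv+v^2\;=\;(u-v)^2+u(2-u-2v). \tag{3}$$

Apply this to $(u_i,v_i)$, multiply by $u_ju_k$, and sum over $i$ and $\sigma$:

$$2\,opt-piv-\tfrac12\,pap=\sum_{\sigma\in B}\left[\sum_{i=1}^3u_ju_k(u_i-v_i)^2+u_1u_2u_3\Big(6-\sum_{i=1}^3u_i-2\sum_{i=1}^3v_i\Big)\right]. \tag{4}$$

By (1), every term on the right is nonnegative. □

**Lemma 2** *Let $\beta\ge0$ and $\alpha\ge1+2\beta$. If $piv+\beta\,pap\le\alpha\,opt$ on every triple, then the output $z$ of the pivoting algorithm satisfies*

$$\mathbf E[\mathrm{cost}(z)]+\beta\,\mathrm{cost}(w)\le\alpha\,\mathrm{LP}.$$

*Proof.* Define the *surplus* of a pair $e$ as $\alpha\,d(x_e,w_e)-\beta\,d(w_e,w_e)-d(z_e,w_e)$. We show by induction on $|U|$ that, in a run on $U$, the pairs within $U$ have nonnegative expected total surplus. The case $U=V$ is the lemma, and the case $|U|\le1$ is trivial. There are three kinds of pairs.

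1. *Pairs containing the pivot.* Given the pivot, such a pair has $\mathbf E[z_e]=x_e$. Its expected surplus is therefore $(\alpha-1)d(x_e,w_e)-\beta\,d(w_e,w_e)$. This is nonnegative, because
$$d(x_e,w_e)\ge\min(w_e,1-w_e)\ge w_e(1-w_e)=\tfrac12d(w_e,w_e).$$

2. *Other pairs settled by the call on $U$.* Each forms a triple with the pivot, and each vertex is the pivot with probability $1/|U|$. By (2), their expected total surplus is
$$\frac1{|U|}\sum_{\text{triples in }U}(\alpha\,opt-\beta\,pap-piv)\ge0.$$

3. *Pairs passed to a recursive call.* Given the pivot and its draws, their expected total surplus is nonnegative by induction. □

In the aggregation problems, both $x$ and $w$ obey the triangle inequality. Lemmas 1 and 2, with $\alpha=2$ and $\beta=\frac12$, give

$$\mathbf E[\mathrm{cost}(z)]+\tfrac12\,\mathrm{cost}(w)\le2\,\mathrm{LP}. \tag{5}$$

A uniformly random input $y$ has mean $w$, and the cost is affine, so $\mathbf E[\mathrm{cost}(y)]=\mathrm{cost}(w)$. Hence

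$$\mathbf E\big[\min\{\mathrm{cost}(z),\mathrm{cost}(y)\}\big]\le\tfrac23\,\mathbf E[\mathrm{cost}(z)]+\tfrac13\,\mathrm{cost}(w)\le\tfrac43\,\mathrm{LP}.$$

This proves Theorems 1 and 4. □

## 2 Proof of Theorems 2 and 5

By Lemma 2 with $\alpha=\frac52$ and $\beta=0$, it is enough to prove $5\,opt-2\,piv\ge0$ for all $x,w\in[0,1]^3$ such that $x$ obeys the triangle inequality. The expression is affine in $w$, so, as in [ACN2], we may assume $w\in\{0,1\}^3$.

If $w\notin B$, then $w$ agrees with each forbidden pattern in at most two places. So (1) holds, and Lemma 1 gives $piv\le2\,opt\le\frac52\,opt$.

Suppose that $w\in B$. Put

$$(a,b,c)=(|x_1-w_1|,\,|x_2-w_2|,\,|x_3-w_3|),\qquad t=a+b.$$

Then $t\le2$, and the constraint on $x$ in (1), for $\sigma=w$, reads $t+c\ge1$.

For ranking, complementing both $x$ and $w$ leaves (2) unchanged. We may therefore take $w=000$ and $x=(a,b,c)$. Then

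$$\begin{aligned}
piv&=\sum_i(1-x_j)(1-x_k)&&=3-2t+ab-c(2-t),\\
opt&=\sum_ix_i(1-x_j-x_k+2x_jx_k)&&=t-2ab+c(1-2t+6ab).
\end{aligned}$$

Both are symmetric in $a,b,c$, so a standard pigeonhole device applies. Two of these three numbers are both at most $\frac13$ or both at least $\frac13$, and we may assume that they are $a$ and $b$. Thus $(1-3a)(1-3b)\ge0$.

For clustering, permuting the indices lets us take $w=001$ and $x=(a,b,1-c)$. Then

$$\begin{aligned}
piv&=(1-x_1)(1-x_2)+d(x_1,x_3)+d(x_2,x_3)&&=3-2t+ab-c(2-2t),\\
opt&=a(1-x_2x_3)+b(1-x_1x_3)+c(1-x_1x_2)&&=t-2ab+c(1+ab).
\end{aligned}$$

In both problems, the part of $5\,opt-2\,piv$ that does not involve $c$ is $9t-6-12ab=3(t-1)(2-t)+3(a-b)^2$. Adding the terms in $c$ gives

$$5\,opt-2\,piv=3(t+c-1)(2-t)+3(a-b)^2+cR, \tag{6}$$

where

$$R=\begin{cases}3(1-3a)(1-3b)+3ab&\text{for ranking},\\ 3-t+5ab&\text{for clustering}.\end{cases}$$

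All three terms on the right of (6) are nonnegative. □

## 3 Proof of Theorems 3 and 6

The derivation of (5) used only that $w$ is an array obeying the triangle inequality. Since $\mathrm{cost}(w)\ge0$, it gives $\mathbf E[\mathrm{cost}(z)]\le2\,\mathrm{LP}$. □
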